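# DUALITY FOR CONSTRAINED RELATIVE ENTROPY ON VON NEUMANN ALGEBRAS

Claude

*Autonomous unpublished manuscript*

## Abstract

The duality theorem of Ben-Tal and Charnes is extended from measure spaces to von Neumann algebras with a faithful normal reference functional. The constraints prescribe the means of finitely many observables, which need neither commute nor be bounded. Whenever the primal value is finite, it is the maximum of a finite dimensional reduced dual, with no constraint qualification and no moment assumption. Under an exponential moment condition, a finite primal value is attained, the unreduced dual has no gap, and dual attainment is characterized. On a finite algebra the dual consists of a linear term and the trace of an exponential, feasibility alone implies a finite value, and strict feasibility implies dual attainment. Each of these two implications, if required for all data, characterizes the finite algebras.

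---

Ben-Tal and Charnes [1] paired the minimization of relative entropy under finitely many linear constraints with an unconstrained concave program in finitely many variables. For bounded constraint functions, their Theorems 2–5 say that a feasible problem has a finite minimum equal to the dual supremum, and that the supremum is attained exactly when the problem is strictly feasible. The geometry of such problems was studied by Csiszár [2] and Topsøe [3], and their duality by Borwein and Lewis [4]. Csiszár and Matúš [5, 6, 7] removed both the boundedness assumption and the constraint qualification. They showed that every feasible vector of means is realized by a bounded density, and that an exact dual results from restricting the measure to a suitable set. For recent work on dual attainment in moment problems see [8].

In quantum statistical mechanics the constraint functions become noncommuting operators. The matrix problem goes back to Wichmann [9] and was solved without constraint qualification by Weis [10]. On a general von Neumann algebra, equality of the primal and dual values for bounded observables follows readily from the work of Araki [11, 12] and Petz [13]. Donald [14] treated perturbations that are bounded on one side. Dereziński, Jakšić and Pillet [15] treated unbounded ones under self-adjointness and domain hypotheses. A linear combination of several unbounded observables, which is what a dual problem produces, need not belong to either class.

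The present paper develops the duality for arbitrary observables and determines how far the conclusions of [1] extend. Theorems 1 and 2 hold on every algebra with a faithful normal state. Theorems 3 and 4 give the conclusions of [1] on all finite algebras, including those of type II₁. They contain the reduced duality of Csiszár and Matúš for relative entropy with a finite reference measure, and its matrix counterpart. Theorem 5 shows that finiteness is necessary, a dividing line familiar from Dye's Radon–Nikodym theorem [16]. We know of no earlier versions of these theorems in this generality. The other integrands considered in [7] are not treated.

The sections are:

1. The problem and its dual.
2. Some facts about relative entropy.
3. The conjugate function for unbounded observables.
4. The conjugate function on a finite algebra.
5. Duality theorems for Problem (A).
6. The case of states.
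7. Limits of the theory.

## 1. THE PROBLEM AND ITS DUAL

Let $M$ be a von Neumann algebra. By a *functional* we mean a normal positive linear functional on $M$. Fix a faithful functional $\varphi$, self-adjoint operators $F_1,\dots,F_m$ affiliated with $M$, and $\theta\in\mathbb R^m$. Means such as $\omega(|F_i|)$ are defined by the spectral theorem. Put

$$W(\omega)=\sum_i\omega(|F_i|),\qquad A\omega=(\omega(F_1),\dots,\omega(F_m))\quad\text{if } W(\omega)<\infty .$$

Let $S$ be Araki's relative entropy. For matrices it is $S(u\|c)=\operatorname{tr}u(\log u-\log c)$. Writing $J(\omega)=S(\omega\|\varphi)$, we consider

$$\text{(A)}\qquad \inf\{J(\omega):\ W(\omega)<\infty,\ A\omega=\theta\}.$$

The problem is *feasible* if some functional satisfies the constraints, and *strictly feasible* if a faithful one does. Neither notion requires $J(\omega)<\infty$. We set

$$\mathcal D=\{\omega:\ J(\omega)<\infty,\ W(\omega)<\infty\}.$$

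For self-adjoint $h\in M$, let $\varphi^h$ be Araki's unnormalized perturbation of $\varphi$. If $\varphi$ has density $c$ with respect to a trace, then $\varphi^h$ has density $\exp(\log c+h)$. The dual problem is

$$\text{(B)}\qquad \sup\{x\cdot\theta-Z(x):\ x\in\mathbb R^m\}.$$

For bounded observables $Z(x)=\varphi^{x\cdot F-1}(1)$, where $x\cdot F=\sum x_iF_i$. For unbounded ones, $Z(x)\in[0,\infty]$ is defined by truncation in Section 3. When $M=L^\infty(T,dt)$, we have $Z(x)=\int_T c\,e^{x\cdot F-1}dt$, and (A), (B) are the problems of [1].

Some results use the exponential moment condition

$$\text{(E)}\qquad C_\lambda:=\sup_k\varphi^{\lambda W_k-1}(1)<\infty\ \text{ for all }\lambda>0,\qquad W_k=\sum_i\min(|F_i|,k).$$

It holds for bounded observables, and it is assumed only where stated.

## 2. SOME FACTS ABOUT RELATIVE ENTROPY

We use the following known results. For (R1)–(R3) see [11, 12] and [17, Chapters 5 and 12]. For (R4) see [18, Chapter IX].

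**(R1)** $S$ is jointly convex and jointly lower semicontinuous in norm. It does not increase under restriction to a unital von Neumann subalgebra. For $t>0$,
$$S(t\omega\|\psi)=tS(\omega\|\psi)+\omega(1)\,t\log t.$$

**(R2)** (Donald's identity.) If $\omega=\omega_1+\omega_2$, then
$$S(\omega_1\|\psi)+S(\omega_2\|\psi)=S(\omega\|\psi)+S(\omega_1\|\omega)+S(\omega_2\|\omega).$$
The last two terms are finite and nonpositive.

**(R3)** For faithful $\psi$ and self-adjoint $h\in M$, we have $S(\omega\|\psi^h)=S(\omega\|\psi)-\omega(h)$. If $h$ is entire analytic for the modular group of $\psi$, then $\psi^h\le\kappa\psi$ for some constant $\kappa$. Every self-adjoint $h\in M$ is the strong limit of a bounded sequence of such self-adjoint analytic elements.

**(R4)** Let $M$ act in standard form on $\mathcal H$, and write $\omega_\xi(a)=\langle\xi,a\xi\rangle$. Each functional $\omega$ has a canonical representing vector $\xi_\omega$, and $\|\xi_\omega-\xi_\psi\|^2\le\|\omega-\psi\|$. If $\omega_\eta\le\kappa\omega_\xi$, then $\eta\in M'\xi$, where $M'$ is the commutant.

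Put $I(\omega\|\psi)=S(\omega\|\psi)-\omega(1)+\psi(1)\ge0$. Restriction to commutative subalgebras transfers two classical inequalities to $M$:

$$\|\omega-\psi\|^2\le2(\omega(1)+\psi(1))\,I(\omega\|\psi),\tag{1}$$

$$\omega(h)\le S(\omega\|\psi)+\psi(e^{h-1})\qquad(h=h^*\in M).\tag{2}$$

Take $h=\lambda q$ in (2), with $q$ a projection. On the set $\{S(\cdot\|\psi)\le\beta\}$ we obtain $\lambda\omega(q)\le\beta+\psi(1)+e^\lambda\psi(q)$. This closed convex set is therefore bounded and uniformly absolutely continuous with respect to $\psi$. Hence it is weakly compact [18, Theorem III.5.4].

By (R3),

$$J(\omega)-\omega(h)+\varphi^{h-1}(1)=I(\omega\|\varphi^{h-1}).\tag{3}$$

Thus $\varphi^{h-1}(1)=\max_\omega\{\omega(h)-J(\omega)\}$, and $J\ge-\varphi(1)/e$. Together with (R2) this gives

$$J(\sigma)\le J(\omega)+\varphi(1)/e\qquad\text{whenever }0\le\sigma\le\omega.\tag{4}$$

So $\mathcal D$ is a convex cone that contains every functional dominated by one of its members.

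Identity (3) also shows that (E) is equivalent to the existence of finite constants $C_\lambda$ with

$$\lambda W(\omega)\le J(\omega)+C_\lambda\qquad\text{for all }\omega\text{ and all }\lambda>0.\tag{5}$$

By (2), it suffices that $\varphi(e^{\lambda|F_i|})<\infty$ for all $i$ and $\lambda$.

**Lemma 1.** Let $\mathcal C\subset\mathcal D$ be a convex cone containing $0$. If $\theta$ lies in the relative interior $\operatorname{ri}A\mathcal C$, then

$$\inf\{J(\omega):\omega\in\mathcal C,\ A\omega=\theta\}=\max_x\Big\{x\cdot\theta-\sup_{\omega\in\mathcal C}[x\cdot A\omega-J(\omega)]\Big\}.$$

Otherwise there is $v\in\mathbb R^m$ such that $v\cdot A\omega\ge0\ge v\cdot\theta$ for all $\omega\in\mathcal C$, and $v\cdot A\omega>v\cdot\theta$ for some $\omega\in\mathcal C$.

*Proof.* The left side is a convex function of $\theta$ that is finite exactly on $A\mathcal C$. It has a subgradient at each relative interior point, which gives the formula [19, Theorems 23.4 and 23.5]. Any other point can be properly separated from the cone $A\mathcal C$ [19, Theorem 11.3]. □

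**Lemma 2.** Let $\psi$ be faithful and $S(\omega\|\psi)<\infty$. Then there are functionals $\omega_n\le\kappa_n\psi$ with $\omega_n\to\omega$ in norm and $S(\omega_n\|\psi)\to S(\omega\|\psi)$.

*Proof.* Regard $g=S(\cdot\|\psi)$ as a function on the Hermitian part of the predual, equal to $+\infty$ off the positive cone. Let $f=g$ on the functionals dominated by a multiple of $\psi$, and $f=+\infty$ elsewhere. Both functions are convex and bounded below, and $g$ is lower semicontinuous. By the biconjugate theorem it suffices to prove $f^*\ge g^*$.

Given a self-adjoint $h\in M$, choose analytic $h_n\to h$ as in (R3) and put $\sigma_n=\psi^{h_n-1}$. The masses $\sigma_n(1)=g^*(h_n)$ are bounded by (2). Hence $g(\sigma_n)=\sigma_n(h_n-1)$ is at most some constant $\beta$. Applying (2) to $\lambda(h_n-h)$ gives

$$\limsup_n\sigma_n(h_n-h)\le(\beta+\psi(1))/\lambda\qquad\text{for every }\lambda>0.$$

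Since $f(\sigma_n)=g(\sigma_n)$, we have $f^*(h)\ge g^*(h_n)-\sigma_n(h_n-h)$. The weak* lower semicontinuity of $g^*$ now yields $f^*(h)\ge g^*(h)$. □

## 3. THE CONJUGATE FUNCTION FOR UNBOUNDED OBSERVABLES

The common form domain

$$\mathcal Q=\{\xi\in\mathcal H:W(\omega_\xi)<\infty\},\qquad\|\xi\|_{\mathcal Q}^2=\|\xi\|^2+W(\omega_\xi),$$

is a Hilbert space, not necessarily dense in $\mathcal H$. Each map $\xi\mapsto\omega_\xi(F_i)$ is a continuous Hermitian form on it. Call $\mathcal K\subset\mathcal Q$ *admissible* if it is a $\mathcal Q$-closed subspace invariant under $M'$. The space $\mathcal Q$ itself is admissible. By (R4), whether $\xi$ belongs to $\mathcal K$ depends only on $\omega_\xi$. Put

$$\mathcal D_{\mathcal K}=\{\omega_\xi:\ \xi\in\mathcal K,\ J(\omega_\xi)<\infty\}.$$

Fix an admissible $\mathcal K$ and $x\in\mathbb R^m$. For $W(\omega)<\infty$ and $n\ge1$, define

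$$g_n(\omega)=x\cdot A\omega-\sum_i(1+|x_i|)\,\omega\big((|F_i|-n)_+\big).$$

Then $g_n(\omega)\uparrow x\cdot A\omega$. For real $s$,

$$|s|-n(1+|x_i|)\le-x_is+(1+|x_i|)(|s|-n)_+\le(1+2|x_i|)|s|.$$

Hence $\xi\mapsto-g_n(\omega_\xi)$ is a closed form on $\mathcal K$, bounded below. The closure of $\mathcal K$ in $\mathcal H$ is $p\mathcal H$ for a projection $p\in M$. By the representation theorems for forms [20, Chapter VI], $g_n$ is the form of a self-adjoint operator $H_n$ on $p\mathcal H$ that is bounded above. It commutes with the unitaries of $M'$, so

$$h_{n,k}=\max(H_n,-k)\,p-k(1-p)$$

belongs to $M$. As $k\to\infty$,

$$\omega_\xi(h_{n,k})\downarrow\begin{cases}g_n(\omega_\xi),&\xi\in\mathcal K,\\-\infty,&\xi\notin\mathcal K.\end{cases}\tag{6}$$

The left side is additive in the functional, so (6) shows that $\mathcal D_{\mathcal K}$ is a convex cone. We define

$$Z_{\mathcal K}(x)=\lim_n\lim_k\varphi^{h_{n,k}-1}(1),\qquad\psi_{x,\mathcal K}=\lim_n\lim_k\varphi^{h_{n,k}-1},\tag{7}$$

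and put $Z=Z_{\mathcal Q}$, $\psi_x=\psi_{x,\mathcal Q}$. Up to normalization, the inner limit is Donald's one-sided perturbation [14].

**Lemma 3.** The limit $Z_{\mathcal K}(x)$ exists in $[0,\infty]$, and

$$Z_{\mathcal K}(x)=\sup_{\omega\in\mathcal D_{\mathcal K}}\{x\cdot A\omega-J(\omega)\}.\tag{8}$$

If it is finite, the limits defining $\psi_{x,\mathcal K}$ exist in norm, $\psi_{x,\mathcal K}(1)=Z_{\mathcal K}(x)$, and

$$I(\omega\|\psi_{x,\mathcal K})\le J(\omega)-x\cdot A\omega+Z_{\mathcal K}(x)\qquad(\omega\in\mathcal D_{\mathcal K}).\tag{9}$$

*Proof.* Write $\sigma_{n,k}=\varphi^{h_{n,k}-1}$ and $z_{n,k}=\sigma_{n,k}(1)$. For $l>k$ we have $h_{n,l}\le h_{n,k}$, so (3) gives

$$0\le I(\sigma_{n,l}\|\sigma_{n,k})\le z_{n,k}-z_{n,l}.$$

Thus $z_{n,k}$ decreases to some $z_n\ge0$. By (1), $\sigma_{n,k}$ converges in norm to a functional $\sigma_n$ of mass $z_n$.

For $l>k$ we also have $\sigma_{n,l}(h_{n,k})-J(\sigma_{n,l})\ge z_{n,l}$. Let $l\to\infty$ and then $k\to\infty$. By lower semicontinuity and (6),

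$$\sigma_n\in\mathcal D_{\mathcal K},\qquad g_n(\sigma_n)-J(\sigma_n)\ge z_n.$$

Passing to the limit in (3) gives

$$I(\omega\|\sigma_n)\le J(\omega)-g_n(\omega)+z_n\qquad(\omega\in\mathcal D_{\mathcal K}).\tag{10}$$

Therefore $z_n=\max_{\mathcal D_{\mathcal K}}(g_n-J)$, attained at $\sigma_n$. Since $g_n\uparrow x\cdot A$, the numbers $z_n$ increase to the right side of (8).

For $n<n'$, (10) gives $I(\sigma_n\|\sigma_{n'})\le z_{n'}-z_n$. If the limit of $z_n$ is finite, then $\sigma_n$ converges in norm by (1), and (9) follows from (10). □

For bounded observables, (3) and (8) give $Z(x)=\varphi^{x\cdot F-1}(1)$, as stated in Section 1. In all cases (8) implies weak duality, $\sup(\mathrm B)\le\inf(\mathrm A)$. Under (E), $Z$ is finite everywhere by (5).

**Lemma 4.** Assume (E). If $\omega_n\to\omega$ in norm and $\sup_nJ(\omega_n)<\infty$, then $\xi_{\omega_n}\to\xi_\omega$ in $\mathcal Q$. In particular $A\omega_n\to A\omega$.

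*Proof.* All these vectors lie in $\mathcal Q$, by (R1) and (5). Let $\sigma_n$ be the functional of the vector $\xi_{\omega_n}-\xi_\omega$. Then $\sigma_n(1)\to0$ by (R4), and $\sigma_n\le2\omega_n+2\omega$. By (R1) and (4), $J(\sigma_n)\le\beta$ for some constant $\beta$. Apply (5) to $t\sigma_n$:

$$\lambda W(\sigma_n)\le\beta+\sigma_n(1)\log t+C_\lambda/t.$$

Letting $n$, then $t$, then $\lambda$ tend to infinity gives $W(\sigma_n)\to0$. □

## 4. THE CONJUGATE FUNCTION ON A FINITE ALGEBRA

In this section $M$ is finite. Since it has a faithful functional, it has a faithful normal finite trace $\tau$. The closed densely defined operators affiliated with $M$ form a $*$-algebra $\mathcal U$ under the closures of the sum and product. The trace extends additively to $\mathcal U_+$, with values in $[0,\infty]$. Functionals are identified with their densities $u\in L^1(\tau)_+$, and $u(a)=\tau(u^{1/2}au^{1/2})$ for $a\in\mathcal U_+$ [18, Chapter IX].

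Let $c$ be the density of $\varphi$, and let $s(u)$ denote the support projection of $u$. If $W(u)<\infty$, then

$$u^{1/2}(x\cdot F)u^{1/2}\in L^1,\qquad\tau\big(u^{1/2}(x\cdot F)u^{1/2}\big)=x\cdot Au.\tag{11}$$

For a projection $p$ and a self-adjoint $a\in\mathcal U$, write $\exp_p(a)=p\,e^{pap}$. Put

$$u_{x,p}=\exp_p(\log c+x\cdot F-1),\qquad Z_p(x)=\tau(u_{x,p}).$$

We shall use the convex cones

$$\mathcal D_p=\{u\in\mathcal D:s(u)\le p\},\qquad\mathcal N_p=\{u\in\mathcal D_p:u\le\kappa c\text{ for some }\kappa\}.$$

The next lemma extends (R3) to perturbations that are unbounded on both sides.

**Lemma 5.** Let $a,b\in\mathcal U$ be self-adjoint, and let $p,q$ be projections such that $\exp_p(a)$ and $\exp_q(b)$ are in $L^1$. Suppose $u\in L^1_+$, $s(u)\le p\wedge q$, and $u^{1/2}(a-b)u^{1/2}\in L^1$. Then

$$S(u\|\exp_p(a))=S(u\|\exp_q(b))-\tau\big(u^{1/2}(a-b)u^{1/2}\big),$$

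where the value $+\infty$ is allowed.

*Proof.* Consider the cone of operators $y-z$, with $y\in L^1$ self-adjoint and $z\in\mathcal U_+$. On it the formula $\tau(y-z)=\tau(y)-\tau(z)$ defines an additive function with values in $[-\infty,\infty)$. It is well defined because $y-z=y'-z'$ implies $y_++y'_-+z'=y'_++y_-+z$.

Let $P$ be the spectral measure of $pap$ in $pMp$. The relative modular operator is left multiplication by $\exp_p(a)$ times right multiplication by the inverse of $u$ on its support. Araki's definition therefore reads

$$S(u\|\exp_p(a))=\int t(\log t-r)\,d\nu(t,r),\qquad\nu(B\times B')=\tau\big(1_B(u)P(B')\big).$$

The integrand is bounded below by the integrable function $-e^{r-1}$.

Put $u_k=u\,1_{(2^k,2^{k+1}]}(u)$ for $k\in\mathbb Z$. Each $u_k$ is bounded and $(pap)_+\in L^1$, so $u_k^{1/2}au_k^{1/2}$ lies in the cone above. Splitting the integral according to $t$ gives

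$$S(u\|\exp_p(a))=\sum_k\Big[\tau(u_k\log u_k)-\tau\big(u_k^{1/2}au_k^{1/2}\big)\Big],$$

and the negative parts of the terms are summable. The same holds for $q$ and $b$.

By additivity, corresponding terms of the two series differ by $\tau(u_k^{1/2}(a-b)u_k^{1/2})$. These numbers are the traces of the diagonal blocks of the integrable operator $u^{1/2}(a-b)u^{1/2}$. They sum absolutely to its trace. □

**Lemma 6.** Let $p\in M$ be a projection.

(a) If $Z_p(x)<\infty$, $s(u)\le p$ and $W(u)<\infty$, then
$$J(u)-x\cdot Au+Z_p(x)=I(u\|u_{x,p}).\tag{12}$$

(b) For every $x$, the supremum of $x\cdot Au-J(u)$ over either $\mathcal N_p$ or $\mathcal D_p$ is $Z_p(x)$. In particular
$$Z(x)=\tau\big(e^{\log c+x\cdot F-1}\big).$$

(c) If $v\cdot Au\ge0$ for all $u\in\mathcal N_p$, then $p(v\cdot F)p\ge0$.

*Proof.* Part (a) follows from (11) and Lemma 5, with $q=1$ and $b=\log c$.

For a self-adjoint $a\in\mathcal U$, let $d_p(a,r)$ be the trace of the spectral projection of $pap$ in $pMp$ for the interval $(r,\infty)$. We claim that

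$$d_q(a,r)\ge d_p(a,r)-\tau(p-q)\qquad(q\le p).\tag{13}$$

Let $f$ be that spectral projection, and let $g$ be the spectral projection of $qaq$ in $qMq$ for $(-\infty,r]$. The compression of $a-r$ to $f\wedge g$ is nonpositive. It is also positive with trivial kernel in that corner. Hence $f\wedge g=0$, so $\tau(f)+\tau(g)\le\tau(p)$, which is (13).

Let $p_n$ be the spectral projection in $pMp$, for the interval $[0,n]$, of

$$p\Big(c^{-1}+(\log c)^2+\sum_iF_i^2\Big)p.$$

Then $p_n\uparrow p$, and the operators $c^{-1/2}p_n$, $(\log c)p_n$ and $F_ip_n$ are bounded. Boundedness of $c^{-1/2}p_nc^{-1/2}$ gives $p_n\le\kappa_nc$. Thus every positive element of $p_nMp_n$ lies in $\mathcal N_p$.

For (b), part (a) shows that both suprema are at most $Z_p(x)$. The operator $u_{x,p_n}$ is bounded, so it lies in $\mathcal N_p$. By (12) for $p_n$, the function $x\cdot A-J$ takes the value $Z_{p_n}(x)$ there. With $a=\log c+x\cdot F-1$, inequality (13) and Fatou's lemma give

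$$\liminf_nZ_{p_n}(x)=\liminf_n\int_{\mathbb R}e^rd_{p_n}(a,r)\,dr\ge\int_{\mathbb R}e^rd_p(a,r)\,dr=Z_p(x).$$

For (c), testing against the positive elements of $p_nMp_n$ gives $p_n(v\cdot F)p_n\ge0$. By (13), $d_p(-v\cdot F,0)\le\tau(p-p_n)\to0$. □

**Lemma 7.** Suppose $G=p(v\cdot F)p\ge0$, and let $q=p-s(G)$. If $Z_p(x)<\infty$, then $Z_p(x-tv)\downarrow Z_q(x)$ as $t\to\infty$.

*Proof.* Put $a=\log c+x\cdot F$ and $w=\exp_p(a)\in L^1$. By Lemmas 5 and 6,

$$Z_p(x-tv)=\sup_{u\in\mathcal N_p}\{-S(u\|w)-t\,u(G)\}.$$

This decreases to a limit $\zeta$. Since $u(G)=0$ on $\mathcal N_q$, we have $0\le Z_q(x)\le\zeta<\infty$.

Choose $u_n\in\mathcal N_p$ with $-S(u_n\|w)-n\,u_n(G)\ge\zeta-1/n$. Then $S(u_n\|w)\le1/n-\zeta$. Also $u_n(G)\to0$, because $S(\cdot\|w)$ is bounded below.

The sequence has a weak cluster point $u$. Both $S(\cdot\|w)$ and $u\mapsto u(G)$ are weakly lower semicontinuous. Hence $S(u\|w)\le-\zeta$ and $u(G)=0$, so $s(u)\le q$. Lemma 5 now gives

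$$\zeta\le-S(u\|w)=-S(u\|\exp_q(a))\le\tau(\exp_q(a-1))=Z_q(x).\qquad\square$$

## 5. DUALITY THEOREMS FOR PROBLEM (A)

We begin with an arbitrary algebra. Let $\mathcal K(\theta)$ be the closed linear span in $\mathcal Q$ of all vectors $\xi$ such that $\omega_\xi$ is feasible and $J(\omega_\xi)<\infty$. It is invariant under the unitaries of $M'$, hence admissible. The *reduced dual* is

$$(\mathrm B_\theta)\qquad\sup\{x\cdot\theta-Z_{\mathcal K(\theta)}(x):\ x\in\mathbb R^m\}.$$

It corresponds to the restricted dual of [6, 7]. Because the closure is taken in the form norm, $\mathcal K(\theta)$ can impose boundary conditions as well as a restriction of the support. Section 7 contains an instance.

Call (A) *amply feasible* if $\inf(\mathrm A)<\infty$ and $\mathcal D_{\mathcal K(\theta)}=\mathcal D$.

**Theorem 1.** If $\inf(\mathrm A)<\infty$, then

$$\inf(\mathrm A)=\max(\mathrm B_\theta).$$

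Let $\bar x$ be a maximizer and $\bar\psi=\psi_{\bar x,\mathcal K(\theta)}$. Every feasible $\omega$ satisfies

$$J(\omega)\ge\inf(\mathrm A)+I(\omega\|\bar\psi).\tag{14}$$

Every minimizing sequence converges in norm to $\bar\psi$. Problem (A) has an optimal solution if and only if $\bar\psi$ is feasible, and then $\bar\psi$ is the only one. If (A) is amply feasible, then $\inf(\mathrm A)=\max(\mathrm B)$.

*Proof.* Write $\mathcal K=\mathcal K(\theta)$. The set

$$\mathcal V=\{\xi\in\mathcal K:J(\omega_\xi)<\infty\}$$

is a linear space, by (4) and the inequality $\omega_{\xi+\eta}\le2\omega_\xi+2\omega_\eta$.

Suppose that the second alternative of Lemma 1 holds for $\mathcal C=\mathcal D_{\mathcal K}$. Since $\theta\in A\mathcal D_{\mathcal K}$, we have $v\cdot\theta=0$. The Hermitian form $\xi\mapsto v\cdot A\omega_\xi$ is nonnegative on $\mathcal V$ and vanishes at the vectors that generate $\mathcal K$. By the Cauchy–Schwarz inequality it vanishes on their span, and by continuity on $\mathcal K$. This contradicts the strict inequality in Lemma 1.

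Thus $\theta\in\operatorname{ri}A\mathcal D_{\mathcal K}$. The cone $\mathcal D_{\mathcal K}$ contains all feasible functionals of finite entropy, so Lemma 1 and (8) give the first assertion.

Inequality (14) follows from (9). With (1), it shows that minimizing sequences converge to $\bar\psi$. Lower semicontinuity gives $J(\bar\psi)\le\inf(\mathrm A)$, so $\bar\psi$ is optimal if it is feasible. Finally, ample feasibility gives $Z_{\mathcal K}=Z$ by (8). □

**Theorem 2.** Assume (E). Then $\inf(\mathrm A)=\sup(\mathrm B)$ for every $\theta$, the value $+\infty$ being allowed. If the value is finite, the infimum is attained. The supremum is attained if and only if (A) is amply feasible.

*Proof.* Let $V(\theta)$ be the value of (A). The function $V$ is convex and bounded below, $V(0)\le0$, and $V^*=Z$ by (8).

Suppose $\omega_n\in\mathcal D$, $A\omega_n\to\theta$ and $\limsup J(\omega_n)\le\beta<\infty$. By weak compactness, a subsequence converges weakly to some $\omega$. By Mazur's theorem, convex combinations of its tails converge to $\omega$ in norm. These combinations satisfy the same hypotheses, so (R1) and Lemma 4 give $J(\omega)\le\beta$ and $A\omega=\theta$.

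Hence $V$ is lower semicontinuous and its finite values are attained. Therefore $V=V^{**}=Z^*$, which proves the first two assertions.

Ample feasibility implies dual attainment by Theorem 1. Conversely, let $x$ solve (B), and let $\psi$ solve (A). By (9), $\psi=\psi_x$, so $\psi(1)=Z(x)$. Inequality (9) also shows that $S(\omega\|\psi)$ is finite on $\mathcal D$ and that

$$L(\omega):=J(\omega)-x\cdot A\omega+\omega(1)-S(\omega\|\psi)\ge0\qquad(\omega\in\mathcal D).$$

As $\varphi\in\mathcal D$, the functional $\psi$ is faithful. By (R2), $L$ is additive. Since $L(\psi)=0$, it follows that $L$ vanishes on every functional dominated by a multiple of $\psi$.

Given $\omega\in\mathcal D$, take $\omega_n\le\kappa_n\psi$ as in Lemma 2. Since $L(\omega_n)=0$, the numbers $J(\omega_n)-x\cdot A\omega_n$ are bounded. By (5) with $\lambda>2\max_i|x_i|$, so are the numbers $J(\omega_n)$. Lemma 4 gives $\xi_{\omega_n}\to\xi_\omega$ in $\mathcal Q$.

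Each $\xi_{\omega_n}$ lies in $M'\xi_\psi\subset\mathcal K(\theta)$, by (R4). Hence $\xi_\omega\in\mathcal K(\theta)$, and (A) is amply feasible. □

On a finite algebra, the hypotheses involving entropy can be replaced by conditions on the constraints alone, as in [1].

**Theorem 3.** Let $M$ be finite and let (A) be feasible. Let $p$ be the least projection dominating the supports of all feasible solutions.

(a) There is a feasible $u$ dominated by a multiple of $c$. The value of (A) is finite, and it is unchanged if only such solutions are allowed.

(b) We have $Z_{\mathcal K(\theta)}=Z_p$ and
$$\inf(\mathrm A)=\max_x\big\{x\cdot\theta-\tau\big(\exp_p(\log c+x\cdot F-1)\big)\big\}.\tag{15}$$

(c) If $\bar x$ is a maximizer in (15), every feasible $u$ satisfies
$$J(u)=\inf(\mathrm A)+I(u\|u_{\bar x,p}).$$
A feasible $u$ and a vector $x$ solve (A) and (15), respectively, if and only if $u=u_{x,p}$.

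(d) Problem (A) is strictly feasible if and only if $p=1$. In that case $\inf(\mathrm A)=\max(\mathrm B)$.

*Proof.* Since $\tau$ is finite and faithful, $p$ is the supremum of the supports of countably many feasible solutions $u_j$. Choose positive weights $\alpha_j$ with sum one and $\sum\alpha_j(\tau(u_j)+W(u_j))<\infty$. Then $u_0=\sum\alpha_ju_j$ is feasible and has support $p$.

Suppose that the second alternative of Lemma 1 holds for $\mathcal C=\mathcal N_p$. By Lemma 6(c), $G=p(v\cdot F)p\ge0$. By (11),

$$\tau(u_0^{1/2}Gu_0^{1/2})=v\cdot\theta\le0.$$

Hence $u_0^{1/2}Gu_0^{1/2}=0$. As $u_0^{1/2}$ is invertible in $p\,\mathcal U p$, we get $G=0$. Then $v\cdot Au=0=v\cdot\theta$ on $\mathcal N_p$, a contradiction.

Thus $\theta\in\operatorname{ri}A\mathcal N_p$. By Lemmas 1 and 6(b), the infimum of $J$ over the feasible members of $\mathcal N_p$ equals the maximum in (15). By (12), no feasible solution has a smaller value. This proves (a) and (15). Parts (c) and (d) follow from (12), Lemma 6(b) and the existence of $u_0$.

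It remains to identify the reduced dual. Clearly $\mathcal D_{\mathcal K(\theta)}\subset\mathcal D_p$. If $u\in\mathcal N_p$, then $\theta-\varepsilon Au\in A\mathcal N_p$ for small $\varepsilon>0$. So $\varepsilon u$ is dominated by a feasible functional of finite entropy, and $u\in\mathcal D_{\mathcal K(\theta)}$ by (R4). Now (8) and Lemma 6(b) give $Z_{\mathcal K(\theta)}=Z_p$. □

The last result of this section concerns the case emphasized in [1], in which the dual objective is finite everywhere.

**Theorem 4.** Let $M$ be finite, and suppose $\tau(e^{\log c+x\cdot F})<\infty$ for all $x\in\mathbb R^m$.

(a) Problem (B) is bounded above if and only if (A) is feasible. In that case $\inf(\mathrm A)=\sup(\mathrm B)$.

(b) The supremum of (B) is attained if and only if (A) is strictly feasible.

(c) If (E) holds, in particular if the $F_i$ are bounded, then every feasible problem satisfies
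$$\min(\mathrm A)=\sup(\mathrm B)<\infty.$$

*Proof.* (a) If (A) is feasible, then (B) is bounded by Theorem 3(a) and weak duality. Conversely, let $\beta=\sup(\mathrm B)<\infty$. It suffices to prove $\inf(\mathrm A)\le\beta$. Consider a projection $p$ such that

$$x\cdot\theta-Z_p(x)\le\beta\qquad\text{for all }x.\tag{16}$$

We start with $p=1$. Note that $Z_p\le Z<\infty$, by Lemma 6(b). If $\theta\in\operatorname{ri}A\mathcal N_p$, Lemmas 1 and 6(b) give $\inf(\mathrm A)\le\beta$.

Otherwise take $v$ from Lemma 1. Then $G=p(v\cdot F)p\ge0$ and $Z_p(-tv)\le Z_p(0)$ for $t\ge0$. Substituting $x=-tv$ in (16) rules out $v\cdot\theta<0$. So $v\cdot\theta=0$, and the strict inequality in Lemma 1 forces $G\ne0$.

Replace $x$ by $x-tv$ in (16) and let $t\to\infty$. By Lemma 7, (16) holds for $q=p-s(G)$. The subspace $\{y:q(y\cdot F)q=0\}$ of $\mathbb R^m$ contains the corresponding subspace for $p$. The inclusion is strict, since $v$ belongs only to the former. After at most $m$ such steps we reach the first case.

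(b) Sufficiency is Theorem 3(d). Suppose $x$ solves (B). By (a), Problem (A) is feasible and has the same value. By (12) with $p=1$ and by (1), a minimizing sequence converges in norm to the faithful density $u_{x,1}$. Thus the supports of the feasible solutions have supremum $1$, and Theorem 3(d) applies.

(c) Combine (a) with Theorem 2. □

For commutative $M$ and bounded $F_i$, Theorems 3(c) and 4 give Theorems 2–5 of [1].

## 6. THE CASE OF STATES

Add the constraint $\omega(1)=1$, with multiplier $x_0$, and suppose that the resulting problem has finite value. Let $\mathcal K$ be the admissible subspace generated by its feasible states of finite entropy. Substituting $\omega=e^{x_0}\omega'$ in (8) shows that the new conjugate function is $e^{x_0}Z_{\mathcal K}(x)$.

Maximizing over $x_0$, as in [1, Section 6], turns Theorem 1 into

$$\inf\{J(\omega):A\omega=\theta,\ \omega(1)=1\}=\max_x\{x\cdot\theta-\log(eZ_{\mathcal K}(x))\}.$$

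On a finite algebra the existence of a feasible state suffices. If $p$ is the largest support of a feasible state, the right side is

$$\max_x\big\{x\cdot\theta-\log\tau\big(\exp_p(\log c+x\cdot F)\big)\big\}.$$

For any maximizer $\bar x$, every minimizing sequence converges in $L^1(\tau)$ to the normalization of $\exp_p(\log c+\bar x\cdot F)$. Under (E), this limit is the optimal state.

## 7. LIMITS OF THE THEORY

Two conclusions of Theorem 4 each force the algebra to be finite.

**Theorem 5.** For a von Neumann algebra $M$ with a faithful normal state, the following are equivalent.

(i) $M$ is finite.

(ii) For some faithful $\varphi$, every feasible Problem (A) with bounded observables has $\sup(\mathrm B)<\infty$.

(iii) For every faithful $\varphi$ and all observables satisfying (E), the supremum of (B) is attained whenever (A) has a faithful feasible solution of finite entropy.

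In (ii), "some" may be replaced by "every".

*Proof.* By Theorem 4, (i) implies (iii), and it implies (ii) for every $\varphi$.

Suppose $M$ is not finite. It then has a properly infinite central summand, so

$$M\cong\big(B(\ell^2)\,\bar\otimes\,M_0\big)\oplus M_1$$

with $M_0\ne0$ and $M_1$ possibly zero [18, Chapter V].

*Failure of (ii).* Let $\varphi$ be any faithful functional. Its restriction to $B(\ell^2)\otimes1$ has a density with eigenvalues $\rho_k>0$ tending to zero. In an eigenbasis, choose a unit vector $\eta$ such that

$$\sum_k|\eta_k|^2\log(1/\rho_k)=\infty.$$

Take $F_1=1$, $F_2=(|\eta\rangle\langle\eta|\otimes1)\oplus0$ and $\theta=(1,1)$. The problem is feasible, and every feasible functional restricts to the pure state $\eta$ on $B(\ell^2)$. Its entropy is infinite by (R1). Theorem 2 gives $\sup(\mathrm B)=\infty$.

*Failure of (iii).* First let $M=B(\ell^2)$, with standard basis $(\varepsilon_k)_{k\ge1}$. We use a nonclosable form of rank one, of the kind familiar from [20, Chapter VI]. Put

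$$H=\operatorname{diag}(k^3),\qquad F_1=\operatorname{diag}(k^2),\qquad\delta(\eta)=\Big|\sum_k\eta_k\Big|^2\le2\sum_kk^2|\eta_k|^2.$$

Let $F_2$ be the positive operator of the closed form $F_1+\delta$, and let $\varphi$ have density $e^{-H}$. Since $W(\omega)\le4\omega(F_1)$ and $\varphi(e^{\lambda F_1})<\infty$ for all $\lambda$, condition (E) follows from (2) and (5).

The density

$$\sigma_0=\sum_k2^{-k}\,|\varepsilon_k-\varepsilon_{k+1}\rangle\langle\varepsilon_k-\varepsilon_{k+1}|$$

is faithful, because no nonzero constant sequence lies in $\ell^2$. It satisfies $\sigma_0(H)<\infty$, and so has finite entropy. Take $\theta=A\sigma_0$. Then $\theta_1=\theta_2$.

For each $x$, the form $H_x=H-x_1F_1-x_2F_2$ is closed on the form domain of $H$, and

$$\tfrac12H-\kappa\le H_x\le2H+\kappa$$

for some $\kappa$. By the min–max principle, $\operatorname{tr}e^{-tH_x}<\infty$ for all $t>0$. For such an operator, $S(\sigma\|e^{-H_x})$ is finite exactly when $\sigma(H_x)<\infty$, and it then equals $\operatorname{tr}\sigma\log\sigma+\sigma(H_x)$. (Necessity follows from (2), applied to truncations of $H_x/2$.) Hence $\mathcal D=\{\sigma:\sigma(H)<\infty\}$, and on $\mathcal D$

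$$J(\sigma)-x\cdot A\sigma=S(\sigma\|e^{-H_x}).$$

The unique minimizer of this function is $e^{-H_x-1}\in\mathcal D$.

Suppose $x$ solves (B). By Theorem 2 and (8), the solution of (A) minimizes $J-x\cdot A$ over $\mathcal D$, so it is $e^{-H_x-1}$. The equality $\theta_1=\theta_2$ forces $\delta$ to vanish on every eigenvector of $H_x$. These eigenvectors span a dense subspace of the form domain, on which $\delta$ is continuous. This contradicts $\delta(\varepsilon_1)=1$.

For general $M$, take a faithful state $\varphi_0$ on $M_0$ and a faithful functional $\varphi_1$ on $M_1$. Use the reference functional $(e^{-H}\otimes\varphi_0)\oplus\varphi_1$ and the observables $(F_i\otimes1)\oplus0$. If $\omega$ restricts to $\sigma$ on $B(\ell^2)$, then (R1) gives

$$J(\omega)\ge S(\sigma\|e^{-H})-\varphi_1(1)/e,$$

with equality at $\omega=(\sigma\otimes\varphi_0)\oplus(\varphi_1/e)$. Thus (E) still holds, and $\sigma_0$ gives a faithful feasible solution of finite entropy. By (8), $Z$ changes only by an additive constant. The supremum of (B) remains unattained. □

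In the commutative case, (E) is equivalent to the finiteness of $Z$ on $\mathbb R^m$. The following example shows that finiteness of $Z$ cannot replace (E) in Theorem 4(c).

**Example.** Let $M$ be the direct sum of a sequence of $2\times2$ matrix algebras, with $\tau=\sum_ke^{-k}\operatorname{tr}_k$. Take $m=1$, $\theta=0$, and in the $k$-th block

$$\log c=\begin{pmatrix}0&0\\0&-9^k\end{pmatrix},\qquad F=\begin{pmatrix}0&3^k\\3^k&0\end{pmatrix}.$$

In every block, the largest eigenvalue of $\log c+xF$ is at most $x^2$. Hence $Z$ is finite everywhere.

The restrictions of $c/e$ to the first $n$ blocks are feasible, and their entropies tend to $-\tau(c)/e$. By (3), this is the unconstrained minimum of $J$, and it is attained only at $c/e$. But

$$\varphi(|F|)\ge\sum_k(3/e)^k=\infty,$$

so $c/e$ is not feasible. The infimum of (A) is therefore not attained.

## REFERENCES

[1] Ben-Tal, A. and Charnes, A., "A Dual Optimization Framework for Some Problems of Information Theory and Statistics", Research Report CCS 310, Center for Cybernetic Studies, University of Texas, 1977.

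[2] Csiszár, I., "I-Divergence Geometry of Probability Distributions and Minimization Problems", Ann. Probab., 3 (1975), 146–158.

[3] Topsøe, F., "Information-Theoretical Optimization Techniques", Kybernetika, 15 (1979), 8–27.

[4] Borwein, J.M. and Lewis, A.S., "Duality Relationships for Entropy-Like Minimization Problems", SIAM J. Control Optim., 29 (1991), 325–338.

[5] Csiszár, I. and Matúš, F., "Convex Cores of Measures on $\mathbb R^d$", Studia Sci. Math. Hungar., 38 (2001), 177–190.

[6] Csiszár, I. and Matúš, F., "Information Projections Revisited", IEEE Trans. Inform. Theory, 49 (2003), 1474–1490.

[7] Csiszár, I. and Matúš, F., "Generalized Minimizers of Convex Integral Functionals, Bregman Distance, Pythagorean Identities", Kybernetika, 48 (2012), 637–689; arXiv:1202.0666.

[8] Halaseh, S., Magron, V. and Skomra, M., "Duality Attainment and Strict Feasibility of the Generalized Moment Problem and Its Relaxations", arXiv:2604.15072, 2026.

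[9] Wichmann, E.H., "Density Matrices Arising from Incomplete Measurements", J. Math. Phys., 4 (1963), 884–896.

[10] Weis, S., "Information Topologies on Non-Commutative State Spaces", J. Convex Anal., 21 (2014), 339–399.

[11] Araki, H., "Relative Hamiltonian for Faithful Normal States of a von Neumann Algebra", Publ. Res. Inst. Math. Sci., 9 (1973), 165–209.

[12] Araki, H., "Relative Entropy for States of von Neumann Algebras II", Publ. Res. Inst. Math. Sci., 13 (1977), 173–192.

[13] Petz, D., "A Variational Expression for the Relative Entropy", Comm. Math. Phys., 114 (1988), 345–349.

[14] Donald, M.J., "Relative Hamiltonians Which Are Not Bounded from Above", J. Funct. Anal., 91 (1990), 143–173.

[15] Dereziński, J., Jakšić, V. and Pillet, C.-A., "Perturbation Theory of W*-Dynamics, Liouvilleans and KMS-States", Rev. Math. Phys., 15 (2003), 447–489.

[16] Dye, H.A., "The Radon–Nikodým Theorem for Finite Rings of Operators", Trans. Amer. Math. Soc., 72 (1952), 243–280.

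[17] Ohya, M. and Petz, D., Quantum Entropy and Its Use, Springer, 1993.

[18] Takesaki, M., Theory of Operator Algebras I, II, Springer, 1979, 2003.

[19] Rockafellar, R.T., Convex Analysis, Princeton University Press, 1970.

[20] Kato, T., Perturbation Theory for Linear Operators, second edition, Springer, 1976.
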